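# The Sharp Noise-Tolerance Exponent of a Long Hyperbolic PDE–SDE System with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much multiplicative noise a boundary controller can withstand when a stabilizable linear Stochastic Differential Equation (SDE) is actuated through a long $2\times2$ hyperbolic Partial Differential Equation (PDE). The PDE has length $L$, constant velocities, and two constant nonzero cross-couplings as its only source terms. These couplings are perturbed by a noise of intensity $\varepsilon$ that is white in time and nondegenerate in space. We compute an exponent $\kappa\ge0$ with two properties for large $L$. If $\varepsilon\ge e^{-\theta L}$ with $0<\theta<\kappa$, no adapted control keeps the second moment bounded from generic initial states. If $\varepsilon\le e^{-\theta L}$ with $\theta>\kappa$, a linear feedback does so from every initial state; for couplings of opposite signs, this part assumes a non-resonance condition. Under these assumptions, when $\kappa>0$, the largest stabilizable length is asymptotic to $\kappa^{-1}\log(1/\varepsilon)$. Backstepping attains $\kappa$ for couplings of the same sign. For opposite signs, $\kappa$ solves an equation involving a Poisson integral, and backstepping with a fixed gain can be exponentially suboptimal.

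## I. Introduction

Whether a hyperbolic system can be stabilized from its boundary may depend on its length. In-domain couplings can defeat local static feedback once the interval is long enough [3], [4], [5]. Backstepping removes this restriction: it stabilizes $2\times2$ systems of any length [6], as well as their interconnections with ordinary differential equations [7].

Velho, Auriol, Bonalli and Boussaada [1] brought this method to an SDE with additive noise, actuated through a hyperbolic PDE. They showed that the variance can always be kept bounded. They also showed that it has a positive lower bound, because a disturbance evolves freely until the control has crossed the domain. Their work was extended to $n+m$ systems in [2], and related parabolic problems are treated in [8]. Multiplicative noise in the SDE is named in [1] as a direction for further work. We allow such noise both in the SDE and in the couplings of the PDE. The unavoidable variance then feeds the noise that creates it, and stabilizability itself is in question.

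For hyperbolic systems with randomly jumping parameters, backstepping is known to tolerate sufficiently small perturbations [9], [10]. These are sufficient conditions for one controller. For hyperbolic systems with Brownian noise, exact controllability fails without a distributed control in the diffusion [11], but this does not preclude stabilization. To our knowledge, the way the tolerable noise depends on the length has not been determined.

We consider the system of [1] with constant nonzero couplings, a stabilizable SDE and a spatially nondegenerate noise. We make three contributions.

- We give an explicit exponent $\kappa$ such that, on long intervals, a noise of intensity at least $e^{-\theta L}$, $0<\theta<\kappa$, defeats every adapted control, linear or not, in the mean-square sense.
- We show that a linear feedback tolerates intensities up to $e^{-\theta L}$ for any $\theta>\kappa$. A non-resonance condition is assumed when the couplings have opposite signs.
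- We show that backstepping attains $\kappa$ for couplings of the same sign. With a fixed gain, it falls short for an explicit range of systems with couplings of opposite signs.

Several ideas behind the proofs are classical. Noise thresholds for finite-dimensional control go back to [12], and our small-gain step is that of stochastic stability radii [13]. Saddle-point growth rates come from the theory of absolute and convective instability [14], and Poisson integrals express design trade-offs in [15]. A practical loss of stabilizability in spatially developing flows was studied in [16]. The new steps here are a mechanism by which the variance regenerates itself in one or two spatial windows under any control, and a feedback that matches the resulting bound.

Section II states the problem. Section III decouples the PDE in the frequency domain and gives the main theorem. Section IV proves the stability result and Section V proves its converse. Section VI contains examples.

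## II. Problem formulation

### A. Notations

All processes live on a filtered probability space, and all Wiener processes are Wiener processes for its filtration. We write $\mathbb C_r=\{\operatorname{Re}s>r\}$ and denote by $\mathcal H^2(\mathbb C_r)$ the Hardy space of this half-plane. A hat denotes the Laplace transform in time. A *window* is an interval $I_a=(a,a+1)\subset(0,L)$, and $H^{-N}(I_a)$ is the dual of $H_0^N(I_a)$. The Poisson integral of a bounded function $f$ is
$$P[f](s)=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}s}{|s-i\omega|^2}\,f(\omega)\,d\omega,\qquad s\in\mathbb C_0 .$$
The positive constants $c,C$ do not depend on $L$, on $\varepsilon$ or on the solution considered. Dependence on $L$ is shown by a subscript.

### B. Control system

On $[0,\infty)\times[0,L]$, with $L\ge1$, we consider
$$\left\{\begin{aligned}
&dX=(AX+Bv(t,0))\,dt+(\sigma(t)+\varepsilon\Sigma X)\,dW_t,\\
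&du+\lambda u_x\,dt=v\,\big(\eta^+dt+\varepsilon\,dW^+(t,x)\big),\\
&dv-\mu v_x\,dt=u\,\big(\eta^-dt+\varepsilon\,dW^-(t,x)\big),\\
&u(t,0)=qv(t,0)+MX(t),\qquad v(t,L)=\rho u(t,L)+V_{in}(t).
\end{aligned}\right.\tag{1}$$
The state $z=(X,u,v)$ lies in $H=\mathbb R^n\times L^2(0,L)^2$, and $z_0=(X_0,u_0,v_0)$ is deterministic. We allow $n=0$, which means that there is no SDE. The coefficients are real constants, with $\lambda,\mu>0$, $B\in\mathbb R^{n\times1}$, $M\in\mathbb R^{1\times n}$ and $\|\Sigma\|\le1$. The function $\sigma$ is deterministic and bounded. For $\varepsilon=0$ and $L=1$, this is the system of [1] with constant couplings.

The noise fields are $W^\pm(t,x)=\sum_je_j(x)W_j^\pm(t)$, where the $e_j$ are real measurable functions on $[0,\infty)$ and $W,W_j^+,W_j^-$ are independent standard Wiener processes.

**Assumption 1.** We have $\eta^+\eta^-\ne0$, and $(A,B)$ is stabilizable.

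**Assumption 2.** We have $\sum_je_j(x)^2\le1$. Moreover, there are an integer $N\ge1$ and $c>0$ such that, for every $L$, every window $I_a$ and every $f\in L^2(0,L)$,
$$\sum_j\Big|\int_0^Le_jf\,dx\Big|^2\ge c\,\|f\|_{H^{-N}(I_a)}^2 .\tag{2}$$

Condition (2) is the spatial nondegeneracy, and only our negative results use it. It holds with $N=1$ for the covariance $e^{-|x-x'|}$, since the left-hand side is then $2\|f\|^2_{H^{-1}(\mathbb R)}$. More generally, it holds for stationary fields with spectral density at least $c(1+\xi^2)^{-N}$. It excludes a noise that is constant in space.

List the Wiener processes $W,W_j^+,W_j^-$ as $(W^i)$, and let $(\xi_i)$ be the corresponding vectors
$$(\sigma+\varepsilon\Sigma X,0,0),\qquad(0,\varepsilon e_jv,0),\qquad(0,0,\varepsilon e_ju).$$
A *test vector* is a $\phi=(\phi_0,\phi_1,\phi_2)\in\mathbb R^n\times C^1([0,L])^2$ with $\phi_1(L)=\phi_2(L)=0$ and $\mu\phi_2(0)=\lambda q\phi_1(0)+B^T\phi_0$. Set
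$$\mathcal A^*\phi=\big(A^T\phi_0+\lambda\phi_1(0)M^T,\ \lambda\phi_1'+\eta^-\phi_2,\ -\mu\phi_2'+\eta^+\phi_1\big).$$
A *controlled trajectory* is an adapted, mean-square continuous, $H$-valued process with $z(0)=z_0$ such that, for every test vector,
$$\langle\phi,z(t)\rangle=\langle\phi,z_0\rangle+\int_0^t\langle\mathcal A^*\phi,z\rangle\,dt'+\sum_i\int_0^t\langle\phi,\xi_i\rangle\,dW^i .\tag{3}$$
This definition imposes nothing at $x=L$. It therefore includes the solution of (1) for every adapted, locally square-integrable input, even one that observes the noise.

We write $y(t)=v(t,0)$ and $h=L/\mu$. As in [1], our feedbacks cancel the reflection at $x=L$, so we regard $U(t)=v(t,L)$ as the input. Closed-loop solutions are mild solutions. They exist and are unique because the noise is Lipschitz in the Hilbert–Schmidt norm [17, Ch. 7].

Fix $K$ such that $A-BK$ is Hurwitz. We use the following result of [7] (see also [1, Sec. IV-B]). There is a bounded linear functional $\mathcal K$ on $H$ such that the noise-free system with $U=\mathcal Kz$ generates an exponentially stable semigroup and satisfies
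$$y(t)=-KX(t),\qquad t>h.\tag{4}$$
We call $U=\mathcal Kz$ the *backstepping feedback*.

### C. Objective and approach overview

We seek the exponential rate at which the tolerable intensity $\varepsilon$ decreases with $L$. We proceed in three steps.

1. We isolate the wave travelling toward $x=0$, and use it to define $\kappa$.
2. We design feedbacks whose gain, in a suitable weighted norm, is of order $e^{\kappa L}$.
3. We show that any controlled trajectory contains a deterministic response to each noise increment, and we bound all such responses from below.

## III. A frequency-domain transformation and the critical exponent

### A. Decoupling transformation

Set
$$\gamma=\frac{\eta^+\eta^-}{\lambda\mu},\qquad\tau=\frac12\Big(\frac1\lambda+\frac1\mu\Big),\qquad\delta=\frac12\Big(\frac1\lambda-\frac1\mu\Big).$$
Without noise, the transforms of $X$ and $w=(u,v)^T$ satisfy
$$\begin{gathered}\hat w_x=\mathcal T(s)\hat w+\begin{pmatrix}u_0/\lambda\\-v_0/\mu\end{pmatrix},\qquad\mathcal T(s)=\begin{pmatrix}-s/\lambda&\eta^+/\lambda\\-\eta^-/\mu&s/\mu\end{pmatrix},\\(sI-A)\hat X-B\hat y=X_0,\qquad\hat u(s,0)=q\hat y+M\hat X.\end{gathered}\tag{5}$$
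Note that $(\mathcal T+\delta sI)^2=(\tau^2s^2-\gamma)I$. Define
$$r_0=\begin{cases}0&\text{if }\gamma<0,\\ \sqrt\gamma/\tau&\text{if }\gamma>0,\ \mu\le\lambda,\\ \sqrt{\eta^+\eta^-}&\text{if }\gamma>0,\ \mu>\lambda.\end{cases}\tag{6}$$
If $\gamma>0$, then $r_0\ge\sqrt\gamma/\tau$. With the principal square root, the functions
$$k(s)=\sqrt{\tau^2s^2-\gamma},\qquad k_\pm=k\pm\delta s,\qquad\zeta=\frac{\eta^-}{\mu(k+\tau s)}\tag{7}$$
are therefore holomorphic on $\mathbb C_{r_0}$ in all cases, and extend continuously to its closure.

Introduce $\ell=\hat v-\zeta\hat u$. Since $\eta^+\zeta/\lambda=\tau s-k$, system (5) is equivalent to the cascade
$$\begin{gathered}\ell_x=k_-\ell-\frac{v_0}\mu-\frac{\zeta u_0}\lambda,\qquad\hat u_x=-k_+\hat u+\frac{\eta^+\ell+u_0}\lambda,\\ \mathcal E(s)\begin{pmatrix}\hat X\\\hat y\end{pmatrix}=\begin{pmatrix}X_0\\\ell(s,0)\end{pmatrix},\qquad\hat u(s,0)=q\hat y+M\hat X,\end{gathered}\tag{8}$$
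where
$$\mathcal E(s)=\begin{pmatrix}sI-A&-B\\-\zeta M&1-q\zeta\end{pmatrix},\qquad D=\det\mathcal E.\tag{9}$$
Let $\mathbf e$ be the last basis vector of $\mathbb C^{n+1}$, and let $m(\omega)=\sqrt{(-\gamma-\tau^2\omega^2)_+}$. Thus $m\equiv0$ if $\gamma>0$.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) On $\overline{\mathbb C}_{r_0}$, we have $\zeta\ne0$, $\operatorname{Re}k_-\ge0$ and $|\zeta|+|k_--s/\mu|+|k_+-s/\lambda|\le C/(1+|s|)$.*

*(b) If $\gamma<0$, then $\operatorname{Re}k_-=\operatorname{Re}s/\mu+P[m]$ and $\operatorname{Re}k_+=\operatorname{Re}s/\lambda+P[m]$ on $\mathbb C_0$.*

*(c) If $\gamma>0$, both square roots of $\tau^2s^2-\gamma$ satisfy $|\operatorname{Re}k|\le\tau|\operatorname{Re}s|$ for all $s\in\mathbb C$. For each real $s_1>r_0$, there is $c>0$ with $\operatorname{Re}k(s_1+i\omega)\ge k(s_1)+c\min(\omega^2,1)$.*

*(d) The function $D$ has finitely many zeros in $\overline{\mathbb C}_{r_0}$. At each zero $p$, some row vector $(\pi_p,1)$ satisfies $(\pi_p,1)\mathcal E(p)=0$. Outside any fixed neighborhood of the zeros,*
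$$\big|\mathcal E^{-1}(X_0,\xi)^T\big|\le C\Big(\frac{|X_0|}{1+|s|}+|\xi|\Big).$$

*Proof.* We have $k_--s/\mu=k_+-s/\lambda=k-\tau s=-\gamma/(k+\tau s)$, and $k+\tau s\sim2\tau s$ at infinity. This gives (a), except for the sign of $\operatorname{Re}k_-$.

If $\gamma<0$, the function $k-\tau s$ is bounded and holomorphic on $\mathbb C_0$, and its real part on the imaginary axis is $m$. This gives (b), and the sign in this case.

If $\gamma>0$, write $k_1=\operatorname{Re}k$ and $\tau s=a+ib$. Eliminating $\operatorname{Im}k$ from $k^2=\tau^2s^2-\gamma$ gives $(k_1^2-a^2)(k_1^2+b^2)=-\gamma k_1^2$. Hence $k_1^2\le a^2$ and, on $\mathbb C_{r_0}$,
$$k_1^2\ge a^2-\gamma+\frac{\gamma b^2}{a^2+b^2}.$$
This proves (c) and shows that $\operatorname{Re}k_-(s)\ge k_-(\operatorname{Re}s)$. On $(r_0,\infty)$ we have $k_-'>1/\mu$. Moreover, $k_-(r_0)=-\delta r_0\ge0$ if $\mu\le\lambda$, and $k_-(r_0)=0$ otherwise. This completes (a).

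The determinant is affine in $\zeta$, so $D=D_1+D_2k$ with polynomials $D_1,D_2$. Since $\operatorname{diag}(s^{-1}I,1)\mathcal E\to I$ at infinity, they are not both zero. The zeros of $D$ are roots of $D_1^2-D_2^2k^2$, which is a nonzero polynomial because $k$ is not rational. The same limit gives the bound on $\mathcal E^{-1}$. Finally, a left null vector $(\pi_p,0)\ne0$ would satisfy $\pi_p(pI-A)=0$ and $\pi_pB=0$, contradicting stabilizability. ∎

### B. The response before the control arrives

The solution of the first equation in (8) that vanishes at $x=L$ is
$$\ell_0(s,x)=\int_x^Le^{-k_-(x'-x)}\Big(\frac{v_0(x')}\mu+\frac{\zeta u_0(x')}\lambda\Big)dx'.\tag{10}$$

**Lemma 2.** *For $r\ge r_0$, we have $\sup_x\|\ell_0(\cdot,x)\|_{\mathcal H^2(\mathbb C_r)}\le CL^{3/2}\|z_0\|$. Without noise and for any input, $(X,y)$ coincides on $[0,h]$ with the function whose Laplace transform is $\mathcal E^{-1}(X_0,\ell_0(s,0))^T$.*

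*Proof.* By Lemma 1(a), $|e^{-k_-x}|\le1$ and $|e^{-k_-x}-e^{-sx/\mu}|\le CL/(1+|s|)$ for $0\le x\le L$. Hence $\ell_0$ differs from $\mu^{-1}\int_x^Le^{-s(x'-x)/\mu}v_0\,dx'$ by at most $CL^{3/2}\|z_0\|/(1+|s|)$. Plancherel's theorem gives the bound.

By finite propagation speed, $(X,y)$ agrees on $[0,h]$ with the solution on the half-line whose data are extended by zero. For this solution and large $\operatorname{Re}s$, the function $\ell$ is square-integrable and solves $\ell_x=k_-\ell$ on $(L,\infty)$. It thus vanishes at $L$, so $\ell=\ell_0$. ∎

### C. The critical exponent

Let $\mathcal P$ be the set of zeros of $D$ in $\mathbb C_{r_0}$. Define $\kappa_p$, for $p\in\mathcal P$, and $\kappa$ by
$$\boxed{\ \kappa_p=\frac{\operatorname{Re}p}{\mu}+P\big[(m-\kappa_p)_+\big](p),\qquad\kappa=\max\Big(\Big\{\frac{r_0}\mu\Big\}\cup\{\kappa_p:p\in\mathcal P\}\Big).\ }\tag{11}$$
The first equation has a unique solution, since its right-hand side is positive, continuous and nonincreasing in $\kappa_p$.

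Here $r_0$ is the growth rate of the PDE waves that can reach $x=0$, and $\mathcal P$ collects the faster modes attached to that boundary. Both grow freely for the time $L/\mu$. The Poisson term appears only when $\gamma<0$. In that case, a control wave of frequency $\omega$ is attenuated at the rate $m(\omega)$ per unit length. We have $\kappa>0$ unless $\gamma<0$ and $\mathcal P=\emptyset$.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) Let $\theta>\kappa$. If $\gamma<0$, assume also the non-resonance condition $D(i\omega)\ne0$ for all real $\omega$. For every sufficiently large $L$, there are a linear feedback and constants $C_L,\nu_L>0$ such that, for all $0\le\varepsilon\le e^{-\theta L}$ and all $z_0$,*
$$\|\mathbb Ez(t)\|^2\le C_Le^{-\nu_Lt}\|z_0\|^2,\qquad\mathbb E\|z(t)\|^2\le C_L\big(e^{-\nu_Lt}\|z_0\|^2+\|\sigma\|_\infty^2\big).\tag{12}$$
*If $\gamma>0$, one may take the backstepping feedback.*

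*(ii) Let $0<\theta<\kappa$. There is $\nu>0$ such that, for every sufficiently large $L$, some window $I$ has the following property. If $\varepsilon\ge e^{-\theta L}$ and $v_0$ is not almost everywhere zero on $I$, every controlled trajectory satisfies*
$$\int_0^\infty e^{-\nu t}\,\mathbb E\|z(t)\|^2\,dt=\infty.\tag{13}$$

Let $L_c(\varepsilon)$ be the supremum of the lengths for which every $z_0$ admits a controlled trajectory with bounded second moment.

**Corollary 4.** *Let Assumptions 1 and 2 hold, with the non-resonance condition if $\gamma<0$. If $\kappa>0$, then $L_c(\varepsilon)\sim\kappa^{-1}\log(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* For small $\varepsilon$, part (i) applies to $L=\theta^{-1}\log(1/\varepsilon)$ when $\theta>\kappa$. Part (ii) applies to all $L\ge\theta^{-1}\log(1/\varepsilon)$ when $0<\theta<\kappa$. ∎

For opposite signs, a controller other than backstepping may be needed.

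**Proposition 5.** *Let Assumptions 1 and 2 hold, with $\gamma<0$ and $0<\kappa<\sqrt{-\gamma}$. Then*
$$\kappa'=\frac12\Big(\sqrt{-\gamma}+\max_{p\in\mathcal P}\frac{\operatorname{Re}p}\mu\Big)>\kappa .$$
*For each fixed $K$, the conclusion of Theorem 3(ii) holds for the backstepping closed loop whenever $0<\theta<\kappa'$.*

Proposition 5 is proved in the Appendix.

## IV. Below the threshold: a stability result

### A. A small-gain criterion

For $\alpha\ge0$, let
$$\|z\|_\alpha^2=|X|^2+\int_0^Le^{-2\alpha x}(u^2+v^2)\,dx,$$
so that $\|z\|_\alpha\le\|z\|\le e^{\alpha L}\|z\|_\alpha$. Below, $S(t)$ is a noise-free closed-loop semigroup. It acts on $H$, or on pairs $(z,U)$ if the feedback prescribes $\dot U$. In the second case, we identify $z_0$ with $(z_0,0)$, and $\|\cdot\|_\alpha$ ignores $U$.

**Lemma 6.** *Suppose that $S$ is exponentially stable and that*
$$\int_0^\infty\|S(t)z_0\|_\alpha^2\,dt\le\mathcal G\|z_0\|_\alpha^2\qquad\text{for all }z_0\in H.\tag{14}$$
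*Then (12) holds, uniformly for $\varepsilon^2\le1/(8\mathcal G)$.*

*Proof.* The mean of the state is $S(t)z_0$. Choose $\nu_L$ so small that $\|S(t)\|^2\le C_Le^{-\nu_Lt}$, and that (14) holds with the weight $e^{\nu_Lt}$ and the constant $2\mathcal G$. Itô's isometry gives
$$\mathbb E\|z(t)\|_\alpha^2=\|S(t)z_0\|_\alpha^2+\sum_i\int_0^t\mathbb E\|S(t-t')\xi_i(t')\|_\alpha^2\,dt'.$$
The noise acts pointwise in $x$, so $\sum_i\|\xi_i\|_\alpha^2\le2|\sigma|^2+2\varepsilon^2\|z\|_\alpha^2$. Multiplying by $e^{\nu_Lt}$, integrating, and absorbing the term in $\varepsilon^2$, we get
$$\int_0^Te^{\nu_Lt}\,\mathbb E\|z\|_\alpha^2\,dt\le C_L\big(\|z_0\|^2+e^{\nu_LT}\|\sigma\|_\infty^2\big).$$
Inserting this into the isometry at time $T$, with the bound on $\|S\|$ and the equivalence of norms, proves (12). ∎

Fix $\theta'\in(\kappa,\theta)$. To prove Theorem 3(i), it now suffices to obtain (14) with $\mathcal G\le CL^Ce^{2\theta'L}$.

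### B. Couplings of the same sign

**Lemma 7.** *If $\gamma>0$, the backstepping feedback satisfies (14) with $\alpha=0$ and $\mathcal G=CL^4e^{2\theta'L}$.*

*Proof.* Set $r=\mu\theta'$. Then $r>r_0$, and $D$ has no zero in $\overline{\mathbb C}_r$. Lemmas 1(d) and 2 and the Paley–Wiener theorem give
$$\int_0^h(|X|^2+y^2)\,dt\le CL^3e^{2\theta'L}\|z_0\|^2.$$
By the equation for $X$, the same bound holds for $|X(h)|^2$. By (4), it then holds for the integral over $(0,\infty)$.

The noise-free PDE has the conservation law
$$\partial_t(\eta^-u^2-\eta^+v^2)+\partial_x(\lambda\eta^-u^2+\mu\eta^+v^2)=0.$$
Take $z_0$ in the domain of the generator and integrate over $(0,\infty)\times(0,x)$. Since $\eta^+$ and $\eta^-$ have the same sign,
$$\int_0^\infty|w(t,x)|^2dt\le C\int_0^\infty(|X|^2+y^2)\,dt+C\|z_0\|^2.$$
We integrate in $x$ and conclude by density. ∎

### C. Couplings of opposite signs

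Let $\gamma<0$. A low-frequency control must now be exponentially large near $x=L$ to act at $x=0$, and it then generates noise there. We limit this effect with a filter. For $\alpha>0$, let $\Gamma_\alpha$ be a holomorphic function on $\mathbb C_0$ with real part $P[\min(m,\alpha)]$. By Lemma 1(b),
$$0\le\operatorname{Re}\Gamma_\alpha\le\min(\alpha,\operatorname{Re}k_-),\qquad\operatorname{Re}(k_--\Gamma_\alpha)=\frac{\operatorname{Re}s}\mu+P[(m-\alpha)_+].\tag{15}$$

**Lemma 8.** *Assume $\gamma<0$ and the non-resonance condition. For large $L$, there is a bounded linear feedback $\dot U=\widetilde{\mathcal K}(z,U)$ whose semigroup is exponentially stable and satisfies (14) with $\alpha=\theta'$ and $\mathcal G=CL^Ce^{2\theta'L}$.*

*Proof.* Put $\alpha=\theta'$ and $\Gamma=\Gamma_\alpha$. Let $\mathcal B$ stand for any bound of the form $CL^Ce^{\alpha L}\|z_0\|_\alpha$.

*Step 1: cancelling the unstable modes.* Let $\hat X_*=(sI-A+BK)^{-1}X_0$ and $\hat y_*=-K\hat X_*$. Then $\mathcal E(\hat X_*,\hat y_*)^T=(X_0,\ell_*)^T$, where $\ell_*$ is holomorphic on $\mathbb C_0$ and $|\ell_*|\le C|X_0|/(1+|s|)$. Set
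$$R_*(s)=e^{L(k_--\Gamma)}\big(\ell_*(s)-\ell_0(s,0)\big).$$
For $p\in\mathcal P$, let $c_p=\operatorname{Re}(k_--\Gamma)(p)$. Since $\alpha>\kappa_p$, equations (11) and (15) give $c_p\le\alpha$ and $c_p\le\operatorname{Re}k_-(p)$. On the disc $|s-p|\le1/L$, it follows that
$$|R_*(s)|\le Ce^{c_pL}|X_0|+C\int_0^Le^{c_p(L-x)}(|u_0|+|v_0|)\,dx\le\mathcal B.$$

Let $d$ be the number of zeros of $D$ in $\mathbb C_0$, with multiplicity. By Hermite interpolation, choose a rational function $R$, with denominator $(1+s)^{d+1}$ and numerator of degree less than $d$, such that $(R-R_*)/D$ is holomorphic on $\mathbb C_0$. If $d=0$, take $R=0$. The nodes do not depend on $L$, so Cauchy's estimates on the discs give $|R(s)|\le\mathcal B(1+|s|)^{-2}$ on $\mathbb C_0$.

*Step 2: an open-loop trajectory.* Define
$$\ell(s,x)=\ell_0(s,x)+e^{L\Gamma-k_-(L-x)}R(s).$$
This solves the first equation of (8). By (15), $L\operatorname{Re}\Gamma\le\alpha x+(L-x)\operatorname{Re}k_-$. Together with Lemma 2, this gives $e^{-\alpha x}\|\ell(\cdot,x)\|_{\mathcal H^2(\mathbb C_0)}\le\mathcal B$.

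The boundary equation in (8) has the solution
$$\begin{pmatrix}\hat X\\\hat y\end{pmatrix}=\begin{pmatrix}\hat X_*\\\hat y_*\end{pmatrix}+\mathcal E^{-1}\mathbf e\,\big(\ell(s,0)-\ell_*\big).$$
It is holomorphic on $\mathbb C_0$, because $\ell(s,0)-\ell_*=e^{-L(k_--\Gamma)}(R-R_*)$. By non-resonance, $\mathcal E^{-1}$ is bounded on $\overline{\mathbb C}_0$ outside small discs around $\mathcal P$. Hence $(\hat X,\hat y)\in\mathcal H^2(\mathbb C_0)$, and its norm, computed on the imaginary axis, is at most $\mathcal B$.

Finally, set
$$\hat u(s,x)=e^{-k_+x}(q\hat y+M\hat X)+\frac1\lambda\int_0^xe^{-k_+(x-x')}(\eta^+\ell+u_0)\,dx'.$$
We have $\operatorname{Re}k_+\ge0$, and the term in $u_0$ is estimated as in Lemma 2. Thus $e^{-\alpha x}\|\hat u(\cdot,x)\|_{\mathcal H^2}\le\mathcal B$, and the same holds for $\hat v=\ell+\zeta\hat u$.

The input is $\hat U=e^{L\Gamma}R+\zeta\hat u(s,L)$, so $(1+s)\hat U\in\mathcal H^2(\mathbb C_0)$. By the Paley–Wiener theorem, after taking real parts, we obtain an input with $U(0)=0$ and $\|U\|_{H^1(0,\infty)}\le C_L\|z_0\|_\alpha$. By uniqueness of Laplace transforms, its trajectory satisfies $\int_0^\infty\|z\|_\alpha^2dt\le\mathcal B^2$.

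*Step 3: feedback.* Regard $(z,U)$ as the state and $\dot U$ as the input, so that the input operator is bounded. Consider the cost
$$\int_0^\infty\big(\|z\|_\alpha^2+\varrho\,(U^2+\dot U^2)\big)\,dt,\qquad\varrho>0.$$
It can be made finite from every state: bring $U$ to zero in unit time, then use Step 2. The state weight is coercive. By linear-quadratic theory [18, Sec. 6.2], the optimal control is a bounded feedback with an exponentially stable closed loop. Taking $\varrho=C_L^{-2}$ and comparing with Step 2 gives (14). ∎

Lemmas 6–8 prove Theorem 3(i).

## V. Above the threshold: growth of the second moment

### A. Reduction to deterministic responses

Fix $\nu>0$. A *response* to $\psi\in L^2(0,L)$ is a deterministic function $Z=(X,u,v)$ with $\int_0^\infty e^{-\nu t}\|Z\|^2dt<\infty$ that satisfies (3) for almost every $t$, without noise and with $z_0=(0,\psi,0)$. Its amplitude in the window $I_a$ is
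$$\mathcal N_a(Z)=\Big(\int_0^\infty e^{-2\nu t}\|v(t)\|_{H^{-N}(I_a)}^2\,dt\Big)^{1/2}.$$

Throughout this section, $z$ is a controlled trajectory for which the integral in (13) is finite, and $J_a=\mathbb E\,\mathcal N_a(z)^2<\infty$. We shall find a window $I_b$, independent of $z$ and $\varepsilon$, such that $J_b=0$. Mean-square continuity then forces $v_0=0$ on $I_b$, which proves Theorem 3(ii).

**Lemma 9.** *Let $g\in C^N([0,L];\mathbb C)$. Suppose that, for finitely many windows $I_{a_i}$ and numbers $c_i\ge0$,*
$$\Big|\int_0^Lg\psi\,dx\Big|^2\le\sum_ic_i\,\mathcal N_{a_i}(Z)^2\tag{16}$$
*for every $\psi$ and every response $Z$ to $\psi$. If $\|1/g\|_{C^N(\overline{I_b})}\le1/G$, then*
$$\sum_ic_iJ_{a_i}\ge c\,\varepsilon^2G^2J_b .$$

*Proof.* Write the orthogonal projection of $z(t)$ onto the space of Itô integrals with respect to $W_j^+$ as $\int Z_j(t,t')\,dW_j^+(t')$. The map $z(t)\mapsto Z_j(t,\cdot)$ is bounded and linear, so $Z_j$ has a jointly measurable version. Since $z$ is adapted, $Z_j(t,t')=0$ for $t'>t$.

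These projections are mutually orthogonal and commute with bounded operators on $H$. For every continuous nonnegative quadratic form $\mathcal Q$, Bessel's inequality therefore gives
$$\sum_j\mathbb E\int_0^t\mathcal Q(Z_j(t,t'))\,dt'\le\mathbb E\,\mathcal Q(z(t)).$$
Projecting (3), we obtain, almost everywhere on $\{t'<t\}$ and almost surely,
$$\langle\phi,Z_j(t,t')\rangle=\langle\phi,(0,\varepsilon e_jv(t'),0)\rangle+\int_{t'}^t\langle\mathcal A^*\phi,Z_j(t'',t')\rangle\,dt''.$$
Apply this to a countable dense set of test vectors, and apply Bessel's inequality with $\mathcal Q=\|\cdot\|^2$. We find that, for almost every $t'$ and almost surely, $t\mapsto Z_j(t'+t,t')$ is a response to $\varepsilon e_jv(t')$.

Now take $\mathcal Q(z)=\sum_ic_i\|v\|^2_{H^{-N}(I_{a_i})}$. Fubini's theorem, (16) and (2) give
$$\sum_ic_iJ_{a_i}\ge\varepsilon^2\,\mathbb E\int_0^\infty e^{-2\nu t'}\sum_j\Big|\int_0^Le_j\,g\,v(t')\,dx\Big|^2dt'\ge c\,\varepsilon^2\,\mathbb E\int_0^\infty e^{-2\nu t'}\|gv(t')\|^2_{H^{-N}(I_b)}\,dt'.$$
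Multiplication by $1/g$ has norm at most $C/G$ on $H^{-N}(I_b)$, which finishes the proof. ∎

We say that a function $g$, depending on $L$, has *size $G$ on $I_b$* if, as $L\to\infty$,
$$g(b+x)=g_L\big(e^{-\xi x}+o(1)\big)\quad\text{in }C^N([0,1]),\qquad|g_L|\ge cG,\tag{17}$$
for some numbers $g_L$ and a fixed $\xi\in\mathbb C$. Then $\|1/g\|_{C^N(\overline{I_b})}\le C/G$ for large $L$. Error terms for functions of $x$ are measured in $C^N([0,L])$ below.

We next record what a window reveals about a response. Its Laplace transform is holomorphic near $\overline{\mathbb C}_\nu$ and bounded on that set. Testing (3), first with compactly supported functions and then with general test vectors, shows that it solves (5). In particular, $\hat y$ is holomorphic and grows at most linearly.

Let $n_a(s)=\|\hat v(s,\cdot)\|_{H^{-N}(I_a)}$, so that $\int n_a(\nu+i\omega)^2d\omega=2\pi\mathcal N_a^2$. Since $\eta^-\hat u=s\hat v-\mu\hat v_x$,
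$$\Big|\int f\,\hat w\,dx\Big|\le C(1+|s|)\,\|f\|_{H^{N+1}}\,n_a(s),\qquad f\in C_c^\infty(I_a).\tag{18}$$

Fix $\chi\in C_c^\infty(0,1)$ of integral one. Put $\chi_a=\chi(\cdot-a)$ and $\bar\chi_a(x)=\int_x^\infty\chi_a$. Thus $\bar\chi_a$ equals one to the left of $I_a$ and zero to its right. For $\operatorname{Re}s\ge\nu$ and $\operatorname{Re}s>r_0$, define
$$\Phi_a(s)=\int\chi_a\,e^{-k_-x}\,\ell(s,x)\,dx.$$
The first equation of (8) and estimate (18) give
$$\Phi_a(s)=\ell(s,0)-\frac\zeta\lambda\int_0^L\bar\chi_a\,e^{-k_-x}\psi\,dx,\tag{19}$$
$$|\Phi_a(s)|\le C(1+|s|)^{N+2}\,e^{-a\operatorname{Re}k_-}\,n_a(s).\tag{20}$$
The factor $F_0(s)=(1+s)^{-N-4}$ will make our integrals, and their first $N$ derivatives in $x$, absolutely convergent.

### B. Couplings of the same sign: one window

Let $\gamma>0$ and $r_*=\mu\kappa$. Fix $\theta'\in(\theta,\kappa)$ and $\beta>0$ with $(1-\beta)\kappa>\theta'$, and set $T=(1-\beta)h$. Choose $\nu>0$ with $4\tau\nu<\theta'-\theta$, different from the real parts of the eigenvalues of $A$. Note that $\nu<r_*$.

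Let $Y$ be a component of $(X,y)$, and let $\Lambda$ be the same component of $\mathcal E^{-1}\mathbf e$. Let $F=\Pi(s)(1+s)^{-\deg\Pi}F_0$ for a polynomial $\Pi$. We choose $Y$ and $\Pi$ in Step 3. For any response, Cauchy's theorem shows that
$$\Theta=\frac1{2\pi i}\int_{\operatorname{Re}s=r}e^{sT}F(s)\hat Y(s)\,ds$$
does not depend on $r\ge\nu$. We evaluate it on two lines.

*Step 1: the control does not affect $\Theta$.* Take $r=s_1>r_*$. On $\overline{\mathbb C}_{s_1}$ we have $\hat Y=\Lambda\,\ell(s,0)$, with $\Lambda$ bounded. Substitute (19) with $a=L-1$. By (20) and Lemma 1(a), the integrand containing $\Phi_{L-1}$ is bounded by a multiple of
$$(1+|s|)^{-2}\,e^{(T-(L-1)/\mu)\operatorname{Re}s}.$$
For large $L$ the exponent is negative, so moving the line to the right shows that this term contributes zero. Therefore $\Theta=\int\bar\chi_{L-1}\,g_1\psi\,dx$, where
$$g_1(x)=\frac1{2\pi i\lambda}\int_{\operatorname{Re}s=s_1}e^{sT-k_-x}\,F\Lambda\zeta\,ds.\tag{21}$$

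*Step 2: every window detects $\Theta$.* Take $r=\nu$. On this line, $\hat X=(sI-A)^{-1}B\hat y$, so $\hat Y$ is a bounded multiple of $\hat y$. For any window $I_b$, equation (5) gives
$$\hat w(s,0)=\int\chi_b\,e^{-x\mathcal T}\hat w\,dx-\frac1\lambda\int\bar\chi_b\,e^{-x\mathcal T}\begin{pmatrix}1\\0\end{pmatrix}\psi\,dx.$$
For either square root $k$,
$$e^{-x\mathcal T}=e^{\delta sx}\Big(\cosh(kx)\,I-\frac{\sinh(kx)}k\,(\mathcal T+\delta sI)\Big).$$
Since $\|\mathcal T+\delta sI\|\le C(1+|k|)$, Lemma 1(c) gives $\|e^{-x\mathcal T}\|\le CLe^{2\tau\nu L}$. Each derivative in $x$ costs a factor $C(1+|s|)$. Also, $|e^{sT}|\le e^{2\tau\nu L}$. Estimate (18) and the Cauchy–Schwarz inequality now yield
$$\Big|\Theta+\int g_2\psi\,dx\Big|\le CLe^{4\tau\nu L}\,\mathcal N_b,$$
where $g_2=O(Le^{4\tau\nu L})$ depends neither on $\psi$ nor on the response. This is (16) for $g=\bar\chi_{L-1}g_1+g_2$.

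*Step 3: $g_1$ has size $e^{\theta'L}$ on some window.* Suppose first that $r_*>r_0$, and take $p\in\mathcal P$ with $\operatorname{Re}p=r_*$. The vector $\mathcal E^{-1}\mathbf e$ has a pole at $p$. Otherwise $\mathbf e$ would lie in the range of $\mathcal E(p)$, contradicting Lemma 1(d). We can thus choose $Y$ and $\Pi$ so that $F\Lambda$ has a simple pole at $p$ and no other pole in $\mathbb C_{r_0}$. Moving the line in (21) to $\operatorname{Re}s=s_2\in(r_0,r_*)$ gives
$$g_1(x)=C_*e^{pT-k_-(p)x}+O(e^{s_2T}),\qquad C_*\ne0.$$
Since $r_*T=(1-\beta)\kappa L$, we may take $b=0$.

Suppose now that $r_*=r_0$. Take $Y=y$ and $\Pi=1$, so that $\Lambda=\det(sI-A)/D$. Let $s_1>r_0$ be real and not an eigenvalue of $A$. Set $b=T/k_-'(s_1)$, which is less than $(1-\beta)L$. Then
$$g_1(b+x)=\frac{e^{s_1T-k_-(s_1)b}}{2\pi\lambda}\int_{\mathbb R}e^{b\Psi(\omega)}\,\big(e^{-k_-x}F\Lambda\zeta\big)(s_1+i\omega)\,d\omega,$$
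where
$$\Psi(\omega)=k(s_1)+i\omega k'(s_1)-k(s_1+i\omega)=-\frac{\tau^2\gamma}{2k(s_1)^3}\,\omega^2+O(|\omega|^3).$$
By Lemma 1(c), $\operatorname{Re}\Psi\le-c\min(\omega^2,1)$. The region $|\omega|\ge1$ therefore contributes $O(e^{-cb})$ to the integral. On $|\omega|<1$, substitute $\omega=\omega'/\sqrt b$ and use dominated convergence, also for the derivatives in $x$. Since $(F\Lambda\zeta)(s_1)\ne0$, the function $g_1$ has size
$$b^{-1/2}\exp\Big(T\Big(s_1-\frac{k_-(s_1)}{k_-'(s_1)}\Big)\Big)$$
on $I_b$. The ratio $k_-(s_1)/k_-'(s_1)$ tends to zero as $s_1\downarrow r_0$. Indeed, its numerator tends to zero if $\mu>\lambda$, and its denominator tends to infinity otherwise. For a fixed $s_1$ close enough to $r_0$, this size exceeds $e^{\theta'L}$ for large $L$.

*Step 4: conclusion.* In both cases, $\bar\chi_{L-1}=1$ on $I_b$ for large $L$, and $g_2=o(e^{\theta'L})$. Thus $g$ has size $e^{\theta'L}$ on $I_b$, and Lemma 9 gives
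$$J_b\ge c\,\varepsilon^2L^{-2}e^{2(\theta'-4\tau\nu)L}J_b.$$
If $\varepsilon\ge e^{-\theta L}$ and $L$ is large, the factor on the right exceeds one. Hence $J_b=0$.

### C. Couplings of opposite signs: two windows

Let $\gamma<0$, and take $p\in\mathcal P$ with $\kappa_p=\kappa$. Fix $0<\beta<\min(1,\kappa/2)$ so small that
$$\theta''=\min\big\{(\kappa-2\beta)(1-\beta),\ \kappa(1-\beta)-\beta/\mu\big\}>\theta.$$
Set $a=(1-\beta)L$. Choose $0<\nu<\min(\operatorname{Re}p,\ \mu\beta,\ \beta^2/2)$ so that
$$\sup_\omega|P[f](\nu+i\omega)-f(\omega)|\le\beta\qquad\text{for }f=m,\ \min(m,\kappa),\ (m-\kappa)_+.$$
This is possible because these functions are bounded and uniformly continuous.

We use two identities. If $F\Phi_{a'}$ is holomorphic and $O(|s|^{-2})$ on $\overline{\mathbb C}_\nu$, then
$$(F\Phi_{a'})(p')=\frac1{2\pi}\int_{\mathbb R}\frac{(F\Phi_{a'})(\nu+i\omega)}{p'-\nu-i\omega}\,d\omega,\qquad p'\in\mathbb C_\nu.\tag{22}$$
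Moreover, by (19),
$$\Phi_{a'}=\Phi_0-\frac\zeta\lambda\int_0^L(\bar\chi_{a'}-\bar\chi_0)\,e^{-k_-x}\psi\,dx.\tag{23}$$

*Step 1: a disturbance in $I_0$ forces a large response in $I_0$ or $I_a$.* Apply (22) with $a'=a$, $p'=p$ and $F=e^{a(k_--\Gamma_\kappa)}F_0$. This is allowed by (15) and (20). By (11) and (15), $|F(p)|=|F_0(p)|e^{\kappa a}$.

Multiplying the boundary equation of (8) by $(\pi_p,1)$ gives $\ell(p,0)=0$. By (19), the left-hand side of (22) is therefore
$$-\frac{F(p)\zeta(p)}\lambda\int\bar\chi_a\,e^{-k_-(p)x}\psi\,dx.$$
We split the integral on the right-hand side in two.

- Where $m(\omega)>\kappa$, we have $\operatorname{Re}\Gamma_\kappa\ge\kappa-\beta$. By (20), this part is at most $Ce^{-(\kappa-\beta)a}\mathcal N_a$ in modulus.
- Where $m(\omega)\le\kappa$, equation (15) gives $|F|\le e^{2\beta a}|F_0|$, and we substitute (23). The term in $\Phi_0$ is at most $Ce^{2\beta a}\mathcal N_0$ in modulus. The other term is the integral of $\psi$ against a function that is $O(e^{2\beta a})$ and independent of the response.

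We obtain $|\int g\psi\,dx|\le Ce^{2\beta a}(\mathcal N_0+e^{-\kappa a}\mathcal N_a)$, with $g$ of size $e^{\kappa a}$ on $I_0$. Lemma 9 gives
$$J:=J_0+e^{-2\kappa a}J_a\ge c\,\varepsilon^2e^{2(\kappa-2\beta)a}J_0.\tag{24}$$

*Step 2: a disturbance in $I_a$ reaches $I_0$ ahead of the control.* Since $m$ has compact support, we can fix $p'=\beta+i\omega_1$ with $P[m](p')\le\beta^2/(2\mu)$. By Lemma 1(b),
$$a\operatorname{Re}k_-(p')\le(\beta-\beta^2/2)\,h.$$
Apply (22) with $a'=L-1$ and $F=e^{s(L-1)/\mu}F_0$. This is allowed because $\operatorname{Re}k_-\ge\operatorname{Re}s/\mu$. Divide by $F(p')$ and substitute (23) on both sides. On the line of integration,
$$|F(s)/F(p')|\le Ce^{-(\beta-\nu)h}|F_0(s)|.$$
Since $\beta>\nu$, we have $n_0(p')\le C\mathcal N_0$, so both terms in $\Phi_0$ are at most $C\mathcal N_0$ in modulus. Hence $|\int g\psi\,dx|\le C\mathcal N_0$, where
$$g(x)=\frac{\zeta(p')}\lambda\,(\bar\chi_{L-1}-\bar\chi_0)\,e^{-k_-(p')x}+O\big(e^{-(\beta-\nu)h}\big).$$
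For large $L$, the cutoff equals one on $I_a$. The first term dominates there because $\nu<\beta^2/2$. Thus $g$ has size $e^{-\beta h}$ on $I_a$, and Lemma 9 gives
$$J_0\ge c\,\varepsilon^2e^{-2\beta h}J_a.\tag{25}$$

*Step 3: conclusion.* By (25),
$$J\ge c\,\varepsilon^2e^{2(\kappa a-\beta h)}\cdot e^{-2\kappa a}J_a .$$
Adding (24) yields $2J\ge c\,\varepsilon^2e^{2\theta''L}J$. If $\varepsilon\ge e^{-\theta L}$ and $L$ is large, this forces $J=0$, and so $J_0=0$. The proof of Theorem 3 is complete. ∎

## VI. Examples

We evaluate (11) in three cases, with a noise satisfying Assumption 2.

*A symmetric PDE.* Take $n=0$, $\lambda=\mu=1$, $\eta^\pm=\eta>0$ and $|q|\le1$. Then $r_0=\eta$ and $|\zeta|<1$ on $\mathbb C_\eta$, so $\mathcal P=\emptyset$. Hence $L_c(\varepsilon)\sim\eta^{-1}\log(1/\varepsilon)$.

*The parameters simulated in [1].* Take $A=0.6$, $B=M=1$, $\mu=2$, $\lambda=1$, $\eta^\pm=0.3$ and $q=0.25$. Then $r_0=0.3$, and the zeros of $D$ solve
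$$\zeta(s)\Big(q+\frac1{s-A}\Big)=1.$$
There is a real root $p\approx0.745$. No root lies further right, since $|\zeta(s)|\le\zeta(\operatorname{Re}s)$ and the left-hand side decreases on $(A,\infty)$. Thus $\kappa=p/2\approx0.372$, and backstepping attains this exponent.

*A weakly unstable SDE.* Take $\lambda=\mu=1$, $\eta^+=-\eta^-=1$, $q=M=0$, $n=1$, $B=1$ and $A\ne0$. Then $D=s-A$, so the non-resonance condition holds. We have $\kappa=0$ for $A<0$ and $\kappa=A$ for $A\ge1$. As $A\downarrow0$, the Poisson kernel concentrates at $\omega=0$, where $m=1$, and (11) gives $\kappa\to1/2$. The delay alone would suggest the exponent $A$, which tends to zero. Proposition 5 applies for every $A\in(0,1)$.

## VII. Conclusion

For the constant-coefficient system (1) with spatially nondegenerate noise and $\kappa>0$, a small noise on the couplings creates a critical length that no adapted boundary control can exceed in mean square. This length is asymptotic to $\kappa^{-1}\log(1/\varepsilon)$, under the non-resonance condition when the couplings have opposite signs. Backstepping reaches it for couplings of the same sign, while opposite signs can require a different design.

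We have not treated variable coefficients, diagonal source terms, the resonant case, or the exact tolerance when $\kappa=0$. Our feedbacks also cancel the reflection at the actuated boundary, so their robustness to input delays remains to be studied.

## Appendix – Proof of Proposition 5

Let $m_0=\sqrt{-\gamma}=\max m$. If $\kappa_p=\kappa<m_0$, then (11) gives $\kappa<\operatorname{Re}p/\mu+m_0-\kappa$. Hence $\kappa<\kappa'$.

From now on, let $p\in\mathcal P$ have maximal real part. Take a small $\beta>0$, and choose $a$ and $\nu$ as in Section V-C, with the further requirement $\mathcal P\subset\mathbb C_{2\nu}$. Suppose that the integral in (13) is finite for the closed loop. Then (25) holds.

By the mild formula, the kernels in the proof of Lemma 9 are $Z_j(t,t')=S(t-t')(0,\varepsilon e_jv(t'),0)$. It is therefore enough to verify (16) for closed-loop responses.

For such a response, $\varphi=y+KX$ vanishes after time $h$, by (4). Moreover, (8) gives
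$$\hat\varphi=\Lambda\,\ell(s,0),\qquad\Lambda=\frac{\det(sI-A+BK)}{D}.$$
Since $A-BK$ is Hurwitz, the poles of $\Lambda$ in $\mathbb C_0$ are exactly the points of $\mathcal P$.

Let $\Omega$ be the bounded interval $\{m>m_0-\beta\}$. For $f\in L^2(\Omega)$, set
$$F(s)=\int_\Omega\frac{f(\omega)}{s-\nu-i\omega}\,d\omega.$$
The functions $\omega^j$ and $(p_1-\nu-i\omega)^{-j-1}$, with $j\ge0$ and $p_1\in\mathcal P$, are linearly independent on $\Omega$. We can thus prescribe finitely many moments of $f$ and finitely many derivatives of $F$ on $\mathcal P$. Choose $f$, independently of $L$, so that $F=O(|s|^{-N-4})$ at infinity, and so that $F\Lambda$ has a simple pole at $p$ and no other pole in $\mathbb C_\nu$. Define
$$\Theta=\int_\Omega f(\omega)\,e^{(\nu+i\omega)h}\,\hat\varphi(\nu+i\omega)\,d\omega.$$

Since $\varphi$ is supported in $[0,h]$, the number $\Theta$ is the value at time $h$ of the convolution of $\varphi$ with the inverse Laplace transform of $F$. By Lemma 2, $\Theta=\int g_1\psi\,dx$, where $g_1$ is given by (21) with $T=h$ and $s_1>\operatorname{Re}p$. Moving the line to $\operatorname{Re}s=2\nu$ gives
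$$g_1(x)=C_*e^{ph-k_-(p)x}+O(e^{2\nu h}),\qquad C_*\ne0.$$

On the other hand, $\operatorname{Re}k_-(\nu+i\omega)\ge m_0-2\beta$ for $\omega\in\Omega$. Substituting (19) in the definition of $\Theta$ and using (20), we get
$$\Big|\Theta+\int g_2\psi\,dx\Big|\le Ce^{\nu h-(m_0-2\beta)a}\,\mathcal N_a,\qquad g_2=O(e^{\nu h}).$$
The function $g_1+g_2$ has size $e^{h\operatorname{Re}p}$ on $I_0$. Since $\nu<\beta$, Lemma 9 gives
$$J_a\ge c\,\varepsilon^2e^{(4\kappa'-C_1\beta)L}J_0,$$
with $C_1$ independent of $\beta$. Combining this with (25) yields
$$J_0\ge c\,\varepsilon^4e^{(4\kappa'-C_1\beta-2\beta/\mu)L}J_0.$$
If $\varepsilon\ge e^{-\theta L}$ with $\theta<\kappa'$, and $\beta$ was chosen small enough, the factor on the right exceeds one for large $L$. Thus $J_0=0$, and $v_0$ vanishes on $I_0$. ∎
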